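\documentclass[12pt,oneside]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cd}{\operatorname{cd}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Fill}{\operatorname{Fill}}

\begin{document}

\title[The total cost of one-set updates]{The Total Cost of One-set Updates: Quasi-polynomial for Direct Bases of Join-semidistributive Systems, Exponential for Minimum Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A basis of a closure system given by a table can be computed by adding one closed set at a time to the trivial system. We study the total size of the bases written in this process, when any closed sets may be added, not only the rows of the table. If the lattice of closed sets is join-semidistributive, we construct a sequence of additions along which the canonical direct bases, and also the shortest binary-direct bases, have total size $N^{O(\log N)}$. Here $N$ is the size of the table plus that of the final basis of the same type. For the canonical direct basis the exponent is optimal up to a constant factor. In particular, Berge multiplication becomes quasi-polynomial once suitable redundant edges are inserted. For minimum bases the corresponding statement fails: there are acyclic systems on $n$ elements, with at most $n^2$ rows and $n^2$ implications, such that every way of building them by additions of their closed sets and by removals writes $2^{\Omega(n^{1/4})}$ implications, whichever bases are used.
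\end{abstract}

\maketitle

\section{Introduction}

A knowledge base is usually updated many times. When it is kept as a definite Horn formula, its models form a \emph{closure system} $\F$ on the set $X$ of variables, the formula is a \emph{basis} of implications for $\F$, and each new model forces a revision of this basis. What matters in the end is the cost of the whole sequence of revisions.

A single revision is well understood. Adding one set may increase the size of a minimum basis exponentially \cite{ASST}. A \emph{direct} basis, in contrast, grows by a factor of at most $|X|$. Adaricheva and Ninesling \cite{AN18} describe the update of the canonical direct basis under the addition and the removal of a set. They also treat additions for the $D$-basis of \cite{ANR}, which they characterize as the shortest \emph{binary-direct} basis.

The main use of such updates is iterative. The algorithms of Mannila and R\"aih\"a \cite{MR} and Wild \cite{W95} start from the system $\{X\}$ and add the rows of a given table one by one. For a fixed consequent, this is Berge multiplication, the classical method of hypergraph dualization. Its weakness is that an intermediate basis may be much larger than both the table and the final basis.

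The remedy that has been studied is a good order of the rows. Boros, Elbassioni and Makino \cite{BEM} find orders that make Berge multiplication subexponential in general, and polynomial or quasi-polynomial in special classes. Takata \cite{Tak} shows that on some inputs every order is superpolynomial; see also \cite{E26}. Elbassioni \cite{E06} obtains a quasi-polynomial bound for a more general, recursive multiplication, in which the edges are grouped according to intermediate outputs.

In this paper we keep the one-set update as it is and use a different freedom. Any intersection of rows may be added along with the rows. Such a set is redundant for the final system, but it changes the intermediate ones. We call a sequence of additions leading from $\{X\}$ to $\F$ a \emph{schedule}, and we ask how small the total size of the bases along a schedule can be. The answer depends on the type of basis.

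Section \ref{Prep} contains the definitions. In sections \ref{Int} and \ref{Alg} we show that a system with a join-semidistributive lattice of closed sets has a schedule of quasi-polynomial cost, for the canonical direct basis and the $D$-basis simultaneously. The schedule is computed from the table alone. The class includes convex geometries and systems without $D$-cycles. For other systems the exponent is multiplied by a parameter of the covering relation. The division of elements into frequent and rare ones, on which the construction rests, comes from the dualization algorithms of \cite{FK,BMa}.

In section \ref{Tight} we show that the exponent is optimal, up to a constant factor, for the canonical direct basis.

In section \ref{Exp} we show that nothing similar holds for minimum bases. We construct acyclic systems with a small table and a small basis for which every schedule has exponential cost, for every choice of bases. Removals do not help, as long as only closed sets of the final system are added. The closest earlier result is that of Babin \cite{Bab}, who proves that checking the completeness of such representations of a closure system is coNP-complete. Our bound needs no complexity assumption, and it concerns the size of the bases, however much time is spent on finding them.

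The last section derives the consequences for the iterative algorithm and for Berge multiplication.

\section{Preparing closure systems for a sequence of updates}\label{Prep}

Throughout, $X$ has $n\geq 1$ elements and $\F$ is a closure system on $X$ with closure operator $\varphi$. A \emph{table} for $\F$ is a family of $m\geq 1$ closed sets, called \emph{rows}, such that every closed set is the intersection of the rows containing it. The empty intersection is $X$. An implication $Z\to d$ has a \emph{body} $Z\subseteq X$, possibly empty, and a \emph{consequent} $d\in X\setminus Z$. The size of a basis is its number of implications.

A basis $\Sigma$ is \emph{direct} if, for all $Y\subseteq X$,
\[
\varphi(Y)=Y\cup\{d:(Z\to d)\in\Sigma,\ Z\subseteq Y\}.
\]
The \emph{canonical direct basis} consists of the valid implications $Z\to d$ with $Z$ minimal for $d$. It is contained in every direct basis \cite{BM10}, and we denote its size by $\cd(\F)$.

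Implications $y\to c$ are called \emph{binary}. Put $Y_\downarrow=Y\cup\{c:(y\to c)\in\Sigma,\ y\in Y\}$. Following \cite{AN18}, a basis with a transitive binary part is \emph{binary-direct}, or \emph{b-direct}, if, for all $Y\subseteq X$,
\[
\varphi(Y)=Y_\downarrow\cup\{d:(Z\to d)\in\Sigma,\ Z\subseteq Y_\downarrow\}.
\]
We denote the least size of a b-direct basis by $\bd(\F)$. For a reduced system this is the size of the $D$-basis \cite[Theorem 4.5]{AN18}.

The \emph{addition} of a set $A$ to a closure system $\G$ produces $\G(A)=\G\cup\{G\cap A:G\in\G\}$. The closure operators are related by
\begin{equation}\label{upd}
\varphi_{\G(A)}(Y)=\begin{cases}\varphi_\G(Y)\cap A & \text{if } Y\subseteq A,\\ \varphi_\G(Y) & \text{otherwise.}\end{cases}
\end{equation}

\begin{definition}
A \emph{schedule} for $\F$ is a sequence of closure systems $\G_0=\{X\},\G_1,\dots,\G_T=\F$ such that $\G_t=\G_{t-1}(A_t)$ with $A_t\in\F$. In a \emph{schedule with removals}, a step may also replace $\G_{t-1}$ by an arbitrary closure system $\G_t\subseteq\G_{t-1}$. For a given type of basis, the \emph{cost} of the schedule is the sum of the sizes of the bases of $\G_0,\dots,\G_T$.
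\end{definition}

We write $\varphi_t$ for the closure operator of $\G_t$. Note that $\G_t\subseteq\F$ for all $t$. Without removals the condition $A_t\in\F$ is automatic. A removal step covers both the removal of a meet-irreducible set and the deletion of a previously added row.

The first example explains why the cost is a sum and not a maximum.

\begin{example}
Let $X=\{x_1,\dots,x_n\}$, read subsets as binary numbers with leading digit $x_1$, and add all closed sets in increasing order. After $A$ is added, the system consists of $X$ and the closed sets not exceeding $A$. A set exceeds $A$ exactly when it contains $(A\cap\{x_1,\dots,x_{i-1}\})\cup\{x_i\}$ for some $x_i\notin A$. Hence any basis of $\F$ needs at most $n^2$ more implications to define the intermediate system. All bases along this schedule are small, but its length may be exponential.
\end{example}

Let $\R$ be a nonempty family of subsets of a set $V$, and let $X=V\cup\{d\}$ with $d\notin V$. We denote by $\F[\R]$ the system whose table consists of $\R$ and the sets $X\setminus\{v\}$, $v\in V$. Its closed sets are the sets containing $d$ and the subsets of members of $\R$. Its canonical direct basis consists of the implications $Z\to d$, where $Z\subseteq V$ is minimal among the sets contained in no member of $\R$.

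The second example is a variation on the theme of \cite{Tak}. We include it only to show that the bounds of section \ref{Alg} cannot be reached by reordering the rows.

\begin{example}\label{plane}
Let $q$ be a prime. For a point $p=(a,b)$ of the plane $\mathbb{F}_q^2$, let $\ell_p$ be the line of slope $a$ through $p$. Distinct points give distinct lines. Let $V$ consist of the triples $(p,u,c)$ with $u\in\ell_p\setminus\{p\}$ and $c\in\{0,1\}$. Let $\R$ consist of the sets $R_w=\{(p,u,c)\in V: w\in\ell_p\setminus\{u\}\}$, one for each point $w$.

A set lying in no $R_w$ has two elements with different first coordinates. At most one $R_w$ contains both, and a third element excludes it. So $\cd(\F[\R])\leq n^3$, where $n\leq 2q^3$. Now add the rows in any order, and stop just before the last member $R_p$ of $\R$. Each of the $2^{q-1}$ sets $\{(p,u,c_u):u\in\ell_p\setminus\{p\}\}$ lies in no $R_w$ with $w\neq p$, but it lies in $R_u$ once $(p,u,c_u)$ is deleted. All these sets are bodies in the current canonical direct basis.
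\end{example}

Our upper bound depends on the following parameter. We write $C\prec C'$ if $C'$ covers $C$ in the lattice $\F$.

\begin{definition}
Let $g(\F)$ be the least integer $g\geq 1$ such that, whenever $C\prec C'$, there is a set $W\subseteq C'\setminus C$ of at most $g$ elements which meets every closed set that meets $C'\setminus C$.
\end{definition}

A lattice is \emph{join-semidistributive} if $c\vee a=c\vee b$ implies $c\vee a=c\vee(a\wedge b)$. Lattices of convex geometries and of systems without $D$-cycles have this property; see \cite{AGT,FJN}. The \emph{graph} of a basis has an arc from $z$ to $d$ whenever $z\in Z$ and $Z\to d$ is in the basis. A system is \emph{acyclic} if it has a basis with an acyclic graph.

\begin{lemma}\label{gap}
Let $\F$ be a closure system.
\begin{itemize}
\item[(1)] If the lattice $\F$ is join-semidistributive, then $g(\F)=1$.
\item[(2)] For any basis of $\F$, $g(\F)$ is at most the size of the largest strongly connected component of its graph. In particular, $g(\F)=1$ for acyclic systems.
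\end{itemize}
\end{lemma}

\begin{proof}
Let $C\prec C'$.

(1) Every closed $F\subseteq C'$ with $F\not\subseteq C$ satisfies $C\vee F=C'$. By join-semidistributivity, so does the intersection $F_0$ of all these sets. Pick $x\in F_0\setminus C$. If a closed set $M$ meets $C'\setminus C$, then $F_0\subseteq M\cap C'$, so $x\in M$. Take $W=\{x\}$.

(2) Let $x,y\in C'\setminus C$. Then $y\in\varphi(C\cup\{x\})$. Since $C$ is closed, each implication that produces a new element in the computation of this closure has $x$, or an element produced earlier, in its body. Hence the graph has a path from $x$ to $y$. Take $W=C'\setminus C$.
\end{proof}

\section{Direct and binary-direct bases of a join of intervals}\label{Int}

The \emph{join} of closure systems $\G$ and $\G'$ on $X$ is $\G\vee\G'=\{G\cap G':G\in\G,\ G'\in\G'\}$, the least closure system containing both. For closed sets $B\subseteq C$ of $\F$, we call the closure system
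\[
[B,C]=\{F\in\F:B\subseteq F\subseteq C\}\cup\{X\}
\]
an \emph{interval} of $\F$. The next statement is the only place in the size estimates where directness is used.

\begin{proposition}\label{join}
If $\G$ is a join of $r\geq 1$ intervals of $\F$, then
\[
\cd(\G)\leq n(\cd(\F)+n)^r\quad\text{and}\quad \bd(\G)\leq n(\bd(\F)+n)^r+n^2 .
\]
\end{proposition}

\begin{proof}
Let $\G=[B_1,C_1]\vee\dots\vee[B_r,C_r]$, and let $\Sigma$ be a direct or a b-direct basis of $\F$. Put $Y^*=Y$ in the first case and $Y^*=Y_\downarrow$ in the second. In both cases $(Y\cup B)^*=Y^*\cup B$ for every $B\in\F$.

For $d\in X$ and $i\leq r$, let $\mathcal{A}_i(d)=\{\emptyset\}$ if $d\in B_i$. Otherwise let
\[
\mathcal{A}_i(d)=\{\{x\}:x\notin C_i\}\cup\{Z\setminus B_i:(Z\to d)\in\Sigma\}.
\]
Let $\Sigma'$ consist of all implications $Z_1\cup\dots\cup Z_r\to d$ with $Z_i\in\mathcal{A}_i(d)$ and $d$ outside the body. Then $|\Sigma'|\leq n(|\Sigma|+n)^r$. A member of $[B_i,C_i]$ that contains some $Z_i\in\mathcal{A}_i(d)$ contains $d$. So $\Sigma'$ holds in each of the intervals, and hence in $\G$.

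Suppose that $d\in\varphi_\G(Y)\setminus Y^*$. We claim that each $\mathcal{A}_i(d)$ has a member contained in $Y^*$. This is clear if $d\in B_i$ or $Y\not\subseteq C_i$. Otherwise $\varphi(Y\cup B_i)$ belongs to $[B_i,C_i]\subseteq\G$ and contains $Y$, so it contains $d$. As $d\notin Y^*\cup B_i$, there is $(Z\to d)\in\Sigma$ with $Z\subseteq Y^*\cup B_i$, and $Z\setminus B_i$ is the required member.

Since $\G\subseteq\F$, we also have $Y^*\subseteq\varphi_\G(Y)$. Therefore
\[
\varphi_\G(Y)=Y^*\cup\{d:(Z\to d)\in\Sigma',\ Z\subseteq Y^*\}.
\]
In the first case this says that $\Sigma'$ is a direct basis of $\G$. In the second case, add to $\Sigma'$ all binary implications that hold in $\G$. There are at most $n^2$ of them, they form a transitive set, and they include the binary part of $\Sigma$. The result is a b-direct basis of $\G$.
\end{proof}

\section{Algorithm of scheduling the updates}\label{Alg}

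By Proposition \ref{join}, it suffices to find a short schedule in which every system is a join of a few intervals. Fix a table for $\F$ and an integer $g\geq g(\F)$.

We define a recursive procedure $\Fill(B,C,U)$, where $B\subseteq C$ are closed sets and $U$ is a set of rows. Its task is to join $[B,C]$ to the current system, and $U$ contains the rows that still need attention. If $U=\emptyset$, the procedure adds $C$ and stops. Otherwise it has three stages.

\smallskip
(I) Call $x\in C$ \emph{frequent} if it belongs to more than $|U|/(g+1)$ rows of $U$. Let $x_1,\dots,x_p$ be the frequent elements. Put $B_i=\varphi(B\cup\{x_1,\dots,x_i\})$ for $0\leq i\leq p$, and choose a chain of covers $B_p=C_0\prec C_1\prec\dots\prec C_q=C$ in $\F$. Add the set $C_0$.

\smallskip
(II) For $i=p,p-1,\dots,1$, call $\Fill(B_{i-1},C_0,U_i')$, where
\[
U_i'=\{M\in U:x_i\notin M\}.
\]

(III) For $i=1,\dots,q$, call $\Fill(B,C_i,U_i'')$, where
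\[
U_i''=\{M\in U:M\cap C_i\not\subseteq C_{i-1}\}.
\]

Thus the procedure passes through the increasing chain of intervals
\begin{equation}\label{chain}
[B_p,C_0]\subseteq[B_{p-1},C_0]\subseteq\dots\subseteq[B,C_0]\subseteq[B,C_1]\subseteq\dots\subseteq[B,C].
\end{equation}
Each of them absorbs the previous ones, so one level of the recursion contributes only one interval at any time.

We say that the call $\Fill(B,C,U)$ is \emph{admissible} for a system $\G$ if, for every row $M\notin U$ with $B\subseteq M$, there is $G\in\G$ with $G\cap C=M\cap C$. Put $h(0)=0$ and $h(u)=\lfloor\log_{1+1/g}u\rfloor+1$ for $u\geq 1$.

\begin{lemma}\label{fill}
Let $\Fill(B,C,U)$ be admissible for the current system $\G$, and let $h=h(|U|)$.
\begin{itemize}
\item[(1)] The call ends with the system $\G\vee[B,C]$.
\item[(2)] It makes at most $(n+1)^h$ additions.
\item[(3)] After each of them, the current system is the join of $\G$ and at most $h+1$ intervals of $\F$.
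\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $|U|$. Let $U=\emptyset$. A closed set between $B$ and $C$ is an intersection of $C$ and sets $M\cap C$, where $M$ is a row containing $B$. By admissibility, all these sets lie in $\G(C)$. Hence $\G(C)=\G\vee[B,C]$, and all three statements follow.

Let $U\neq\emptyset$. We first show that each subcall receives at most $g|U|/(g+1)$ rows. For $U_i'$ this holds because $x_i$ is frequent. Each row in $U_i''$ meets $C_i\setminus C_{i-1}$, so it meets a fixed set $W\subseteq C_i\setminus C_{i-1}$ of at most $g$ elements. These elements are not frequent, since they lie outside $C_0$. So each of them is in at most $|U|/(g+1)$ rows of $U$, which gives the bound. It follows that $h(|U_i'|)$ and $h(|U_i''|)$ are at most $h-1$.

Stage (I) produces $\G(C_0)=\G\vee[B_p,C_0]$. Suppose that a subcall starts with the system $\G\vee I$, where $I$ is the interval preceding its own in (\ref{chain}). We check that it is admissible. Let $M$ be a row that contains the first argument of the subcall and does not belong to its third argument. In particular, $B\subseteq M$.

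If $M\notin U$, there is $G\in\G$ that agrees with $M$ on $C$, and hence on every $C_i$. If $M\in U$ and the subcall belongs to stage (II), then $M\supseteq B_{i-1}\cup\{x_i\}$. As $M$ is closed, $M\supseteq B_i$, and $M\cap C_0\in[B_i,C_0]=I$. If $M\in U$ and the subcall belongs to stage (III), then $M\cap C_i\subseteq C_{i-1}$, so $M\cap C_i\in[B,C_{i-1}]=I$.

So the subcall is admissible. By induction it ends with $\G\vee I\vee I'=\G\vee I'$, where $I'$ is its own interval. Following (\ref{chain}) to the end gives (1). During the subcall the current system is the join of $\G$, $I$ and at most $h$ further intervals, which gives (3). Finally, $p\leq|C_0|$ and $q\leq|C\setminus C_0|$, so there are at most $n$ subcalls. The number of additions is at most $1+n(n+1)^{h-1}\leq(n+1)^h$.
\end{proof}

\begin{theorem}\label{upper}
Let $\F$ be given by a table with $m$ rows, let $g\geq g(\F)$, and put $h=\lfloor\log_{1+1/g}m\rfloor+1$. There is a schedule $\G_0,\dots,\G_T$ for $\F$ such that
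\begin{itemize}
\item[(1)] $T\leq(n+1)^h$, and the added sets are computed from the table and $g$ in time $T\cdot(nm)^{O(1)}$;
\item[(2)] $\cd(\G_t)\leq n(\cd(\F)+n)^{h+1}$ for all $t$;
\item[(3)] $\bd(\G_t)\leq n(\bd(\F)+n)^{h+1}+n^2$ for all $t$.
\end{itemize}
If the lattice $\F$ is join-semidistributive, one can take $h=\lfloor\log_2m\rfloor+1$. The cost is then $N^{O(\log N)}$, where $N=n+m+\cd(\F)$ for canonical direct bases and $N=n+m+\bd(\F)$ for shortest b-direct bases.
\end{theorem}

\begin{proof}
Start from $\G_0=\{X\}=[X,X]$ and call $\Fill(\varphi(\emptyset),X,U)$, where $U$ is the whole table. This call is trivially admissible, and $[\varphi(\emptyset),X]=\F$. Lemma \ref{fill} and Proposition \ref{join} give the bounds on $T$ and on the bases.

Apart from its subcalls, each call makes exactly one addition and takes polynomial time. Indeed, closures are intersections of rows, and for $C_i$ one may take any minimal set among $\varphi(C_{i-1}\cup\{x\})$, $x\in C\setminus C_{i-1}$. The last statement follows from Lemma \ref{gap}.
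\end{proof}

For general $g$ we have $h\leq(g+1)\ln m+1$, so the cost is $N^{O(g\log N)}$.

\section{Lower bound for the canonical direct basis}\label{Tight}

Both lower bounds look at the last moment when some set from a chosen family still generates an element $d$.

\begin{lemma}\label{last}
Let $\G_0,\dots,\G_T$ be a schedule with removals for $\F$, and let $d\in X$. Let $\mathcal{Y}$ be a nonempty family of sets $Y$ with $d\notin\varphi(Y)$. Then there are an index $t$ and a set $A\in\F$ with $d\notin A$ such that
\begin{itemize}
\item[(1)] $d\in\varphi_t(Y)$ for at least one $Y\in\mathcal{Y}$;
\item[(2)] every $Y\in\mathcal{Y}$ with $d\in\varphi_t(Y)$ is a subset of $A$.
\end{itemize}
\end{lemma}

\begin{proof}
Statement (1) holds for $t=0$ and fails for $t=T$. Take the largest $t$ for which it holds. A removal can only enlarge closures, so $\G_{t+1}=\G_t(A)$ for some $A\in\F$. If $Y\in\mathcal{Y}$ and $d\in\varphi_t(Y)$, then $d\notin\varphi_{t+1}(Y)$, and (\ref{upd}) gives $Y\subseteq A$ and $d\notin A$.
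\end{proof}

\begin{theorem}\label{tight}
For every $k\geq 1$ there is an acyclic system $\F[\R]$ with $N=n+m+\cd(\F[\R])=2^{O(k)}$ such that, in every schedule with removals, the canonical direct bases contain in total at least $2^{k^2}=N^{\Omega(\log N)}$ distinct implications with consequent $d$.
\end{theorem}

\begin{proof}
Let $V$ consist of the triples $(i,b,c)$ with $1\leq i\leq k$, $b\in\{0,1\}$ and $1\leq c\leq 2^k$. Let $\R$ consist of the sets $R_\varepsilon=\{(i,b,c)\in V:b=\varepsilon_i\}$, for $\varepsilon\in\{0,1\}^k$. The canonical direct basis of $\F[\R]$ consists of the $k4^k$ implications $\{(i,0,c),(i,1,c')\}\to d$, so $N=2^{O(k)}$.

Fix $\rho\in\{1,\dots,2^k\}^k$. Apply Lemma \ref{last} to the $2^k$ sets $Y_\varepsilon=\{(i,\varepsilon_i,\rho_i):i\leq k\}$. The set $A$ lies in a member of $\R$, so it contains at most one of them. Hence exactly one $Y_\varepsilon$ generates $d$ in $\G_t$. Every proper subset of this $Y_\varepsilon$ lies in some $Y_{\varepsilon'}$ with $\varepsilon'\neq\varepsilon$. Therefore $Y_\varepsilon\to d$ is in the canonical direct basis of $\G_t$. This implication determines $\rho$, and there are $2^{k^2}$ choices of $\rho$.
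\end{proof}

\section{Lower bound for arbitrary bases}\label{Exp}

The proof of Theorem \ref{tight} says nothing about bases that are not direct. Such a basis may derive $d$ from $Y_\varepsilon$ in several short steps, through other elements. In this section we construct a system in which, at the moment given by Lemma \ref{last}, even the first step must have a large body.

\begin{theorem}\label{exp}
For every $k\geq 2$ there is an acyclic closure system $\F_k$ on $n=\Theta(k^4)$ elements with the following properties.
\begin{itemize}
\item[(1)] $\F_k$ has a basis of at most $n^2$ implications, all with two-element bodies.
\item[(2)] $\F_k$ has a table with at most $n^2$ rows.
\item[(3)] If $\G_0,\dots,\G_T$ is a schedule with removals for $\F_k$, and $\Sigma_t$ is any basis of $\G_t$, then at least $2^{k-1}$ distinct bodies occur in $\Sigma_0\cup\dots\cup\Sigma_T$.
\end{itemize}
\end{theorem}

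Since (3) counts bodies, it also applies to bases whose implications have several consequents, such as the Duquenne--Guigues basis.

The system encodes the pigeonhole principle. Chains of implications that check a list of conditions one after another are familiar from hardness proofs for Horn formulas; compare \cite{KSS,ANV,Bab}. The use of almost satisfying assignments and the final counting argument come from the lower bounds for resolution in \cite{Hak,BP}.

Let $J=\{0,1,\dots,k\}$. Let $V$ be a set of $2k+1$ \emph{variables}: the \emph{holes} $h_1,\dots,h_k$ and the \emph{pointers} $p_j$, $j\in J$. A \emph{value} of a variable is a pair consisting of a \emph{label} and a \emph{color}. The label of a hole is an element of $J$, the label of a pointer is an element of $V$, and the color is $0$ or $1$. A \emph{literal} is a pair $(v,a)$, where $a$ is a value of $v$. Let $L$ be the set of literals, so that $|L|=2(k+1)(3k+1)$. An \emph{assignment} is a subset of $L$ with exactly one literal of each variable. It is \emph{critical} if its holes have distinct labels.

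Let $P$ be the set of triples $(j,v,a)$ with $j\in J$ and $(v,a)\in L$. We say that $\alpha=(j,v,a)$ \emph{pins} the variable $v$. Let $R_\alpha$ be obtained from $L$ by deleting
\begin{itemize}
\item all literals of holes with label $j$,
\item all literals of $p_j$ with a label other than $v$,
\item all literals of $v$ other than $(v,a)$.
\end{itemize}

\begin{lemma}\label{php}
Every subset of $L$ with at most one literal of each variable lies in some $R_\alpha$. A critical assignment $\sigma$ lies in $R_\alpha$ for exactly one $\alpha$, which we denote by $\alpha(\sigma)$.
\end{lemma}

\begin{proof}
It suffices to consider assignments. An assignment lies in $R_{(j,v,a)}$ if and only if no hole has label $j$, the pointer $p_j$ has label $v$, and $v$ has value $a$. There are $k$ holes and $k+1$ labels, so a suitable $j$ exists, and it determines $v$ and $a$. For a critical assignment, $j$ is unique.
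\end{proof}

Fix linear orders on $V$ and $P$. For $v\in V$, let $P_v$ be the set of triples that do not pin $v$. The \emph{chain} of $v$ consists of new elements $e_{v,\alpha}$, $\alpha\in P_v$. Let $E$ be the union of all chains, and put $X=L\cup E\cup\{d\}$. Then $n=|L|+2k|P|+1=\Theta(k^4)$.

Order $X$ linearly: first $L$, then the elements $e_{v,\alpha}$ lexicographically in $(v,\alpha)$, and $d$ last. Let $f_v$ be the first element of the chain of $v$. For $e\in E$, let $e^+$ be the next element of the same chain, or $d$ if $e$ is the last one. For $\beta\in P$, put
\[
Q_\beta=R_\beta\cup\{e_{v,\alpha}\in E:\beta\in P_v,\ \alpha\leq\beta\}.
\]
Note that if $\beta$ pins $v$, then $Q_\beta$ is disjoint from the chain of $v$.

The system $\F_k$ is defined by the following implications:
\begin{itemize}
\item[(a)] $\{(v,a),(v,b)\}\to f_v$, for every variable $v$ and all values $a\neq b$;
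\item[(b)] $\{x,e_{v,\alpha}\}\to e_{v,\alpha}^+$, for all $x<e_{v,\alpha}$ with $x\notin Q_\alpha$.
\end{itemize}
Each consequent is larger than both elements of its body, so $\F_k$ is acyclic. Each implication is determined by its two-element body. This proves Theorem \ref{exp}(1).

\begin{lemma}\label{max}
Each $Q_\beta$ is closed, and every closed set not containing $d$ lies in some $Q_\beta$.
\end{lemma}

\begin{proof}
If $Q_\beta$ contains two literals of $v$, then $\beta\in P_v$, so $f_v\in Q_\beta$. Suppose that $Q_\beta$ contains the body $\{x,e_{v,\alpha}\}$ of an implication (b). Then $\beta\in P_v$ and $\alpha\leq\beta$. Moreover $\alpha\neq\beta$, because $x\notin Q_\alpha$. So $\alpha$ has a successor in $P_v$ that is at most $\beta$, and $e_{v,\alpha}^+\in Q_\beta$.

Let $Y$ be closed, with $d\notin Y$. If $Y\subseteq L$, then by (a) it has at most one literal of each variable, and Lemma \ref{php} applies. Otherwise the largest element of $Y$ is some $e=e_{v,\alpha}$, and $e\in Q_\alpha$. Since $e^+\notin Y$, implications (b) show that all smaller elements of $Y$ lie in $Q_\alpha$.
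\end{proof}

\begin{proof}[Proof of Theorem \ref{exp}(2)]
For each $y\in X$ we list at most $|L|+|P|\leq n$ closed sets avoiding $y$, such that every closed set $Y$ avoiding $y$ lies in one of them. The union of these lists is a table.

For $y\in L$ we take $X\setminus\{y\}$, which is closed because literals are not consequents. For $y=d$ we take the sets $Q_\beta$. Now let $y$ belong to the chain of $v$, and let $K$ be the part of this chain from $f_v$ to $y$ inclusive. There are two cases.

1) $Y\cap K=\emptyset$. By (a), $Y$ has at most one literal of $v$. So, for some value $a$, it lies in
\[
X\setminus\bigl(K\cup\{(v,b):b\neq a\}\bigr).
\]
This set avoids $y$. It is closed, because the body of an implication with consequent in $K$ contains two literals of $v$ or an element of $K$.

2) $Y\cap K\neq\emptyset$. Let $e=e_{v,\alpha}$ be the largest element of $Y\cap K$. Then $e<y$ and $e^+\in K\setminus Y$. By (b), all elements of $Y$ up to $e$ lie in $Q_\alpha$. Hence
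\[
Y\subseteq Q_\alpha\cup\{x\in X:x>y\}.
\]
This set avoids $y$, since $y$ comes after $e$ in the chain of $v$. It is closed, since $Q_\alpha$ is closed and bodies precede their consequents.

There are at most $|L|$ sets of the first kind and at most $|P|$ of the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exp}(3)]
Fix a coloring $\rho:V\to\{0,1\}$. Let $\mathcal{Y}_\rho$ be the family of critical assignments in which each variable $v$ has color $\rho(v)$. These sets are closed in $\F_k$ and avoid $d$. Take $t$ and $A$ as in Lemma \ref{last}, and take $\sigma\in\mathcal{Y}_\rho$ with $d\in\varphi_t(\sigma)$. Then $\sigma\subseteq A$, so $A\subseteq Q_{\alpha(\sigma)}$ by Lemmas \ref{php} and \ref{max}. We claim that
\begin{equation}\label{conf}
\varphi_t(\tau)\subseteq Q_{\alpha(\tau)}\quad\text{for all }\tau\in\mathcal{Y}_\rho\text{ with }\alpha(\tau)\neq\alpha(\sigma).
\end{equation}
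Indeed, such a $\tau$ is not a subset of $A$, so $d\notin\varphi_t(\tau)$. Since $\varphi_t(\tau)\in\G_t\subseteq\F_k$, it lies in some $Q_\beta$. As $\tau\subseteq Q_\beta$, we have $\beta=\alpha(\tau)$.

The set $\sigma$ is not closed in $\G_t$. Hence $\Sigma_t$ contains an implication $Z\to y$ with $Z\subseteq\sigma$ and $y\notin\sigma$. We show that $|Z|\geq k-1$.

Choose a variable $v$ so that $y$ is a literal of $v$ or lies in the chain of $v$. If $y=d$, choose any $v$. Let $a$ be the value of $v$ in $\sigma$. Let $j_i$ be the label of $h_i$ in $\sigma$, and let $j_0$ be the remaining element of $J$. The $k$ pairs of variables $\{h_i,p_{j_i}\}$, $1\leq i\leq k$, are disjoint. Suppose that $|Z|\leq k-2$. Then one of these pairs contains neither $v$ nor a variable occurring in $Z$.

For this $i$, obtain $\tau$ from $\sigma$ by changing the label of $h_i$ to $j_0$ and the label of $p_{j_i}$ to $v$, keeping all colors. Then $\tau\in\mathcal{Y}_\rho$, $Z\subseteq\tau$, and $v$ still has value $a$. The label missing from the holes is now $j_i$, so $\alpha(\tau)=(j_i,v,a)\neq\alpha(\sigma)$. By (\ref{conf}),
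\[
y\in\varphi_t(\tau)\subseteq Q_{(j_i,v,a)}.
\]
But $Q_{(j_i,v,a)}$ avoids $d$ and the chain of $v$, and its only literal of $v$ is $(v,a)\in\sigma$. This contradicts the choice of $v$ and the fact that $y\notin\sigma$.

Thus, for every coloring $\rho$, some body in $\Sigma_0\cup\dots\cup\Sigma_T$ consists of literals of at least $k-1$ distinct variables, all colored according to $\rho$. A given body has this property for at most a fraction $2^{-(k-1)}$ of all colorings. Hence there are at least $2^{k-1}$ distinct bodies.
\end{proof}

\section{Algorithmic consequences}\label{Cons}

We recall the body-building update \cite[Theorem 3.1]{AN18}; see also \cite{W95,ASST}. Let $\Sigma$ be a direct basis of $\G$. Keep the implications that hold on $A$, and replace each $Z\to d$ that fails on $A$ by the implications $Z\cup\{x\}\to d$ with $x\notin A\cup\{d\}$. The result is a direct basis of $\G(A)$. Discarding non-minimal bodies gives the canonical direct basis, in time polynomial in $n$ and $|\Sigma|$.

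\begin{corollary}\label{time}
Let $\F$ be given by a table, and let $N=n+m+\cd(\F)$.
\begin{itemize}
\item[(1)] If $g(\F)=1$, in particular if the lattice $\F$ is join-semidistributive, then iterating the body-building update along the schedule of Theorem \ref{upper} computes the canonical direct basis of $\F$ in time $N^{O(\log N)}$.
\item[(2)] For arbitrary $\F$, the same time bound is achieved by one-set additions on a base set of $2n$ elements.
\end{itemize}
\end{corollary}

\begin{proof}
(1) Start from the basis $\{\emptyset\to x:x\in X\}$ and apply Theorem \ref{upper}.

(2) Let $X'=\{x':x\in X\}$ be a disjoint copy of $X$. Let $\F^+$ consist of the sets $Y\cup Z'$ with $Y,Z\subseteq X$ and $\varphi(Y)\subseteq Z$. Its canonical direct basis consists of $Z\to d'$ for each $Z\to d$ in the canonical direct basis of $\F$, together with $d\to d'$ for $d\notin\varphi(\emptyset)$. So $\F^+$ is acyclic and $\cd(\F^+)\leq\cd(\F)+n$. A table for $\F^+$ is given by the sets $(X\setminus\{x\})\cup X'$ and the sets $M\cup(X\setminus\{d\})'$, where $M$ is a row for $\F$ and $d\notin M$. Apply (1) to $\F^+$.
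\end{proof}

For a hypergraph $H$, let $\Tr(H)$ be the family of its minimal transversals. Berge multiplication takes a list of edges and computes the minimal transversals of each initial segment from those of the previous one. Call a list \emph{equivalent} to $H$ if its minimal transversals are $\Tr(H)$. Every member of such a list contains an edge of $H$.

\begin{corollary}\label{berge}
Let $H$ be a hypergraph on $V$ with at least one edge, and let $N=|V|+|H|+|\Tr(H)|$. From $H$ alone one can compute, in time $N^{O(\log N)}$, an equivalent list on which Berge multiplication takes time $N^{O(\log N)}$. For an infinite family of hypergraphs, it takes time $N^{\Omega(\log N)}$ on every equivalent list.
\end{corollary}

\begin{proof}
Let $\R$ consist of the complements in $V$ of the edges of $H$. Then $\F[\R]$ is acyclic, with canonical direct basis $\{Z\to d:Z\in\Tr(H)\}$. Given a schedule for $\F[\R]$, list the sets $V\setminus A_t$ for those $t$ with $d\notin A_t$. By (\ref{upd}), a set $Y\subseteq V$ generates $d$ in $\G_t$ if and only if it meets all sets listed so far. So the minimal transversals of the initial segments are the bodies with consequent $d$ in the canonical direct bases along the schedule. Theorem \ref{upper} gives the upper bound.

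Conversely, every equivalent list arises in this way: add the complements of its members, and then the sets $X\setminus\{v\}$, $v\in V$. Theorem \ref{tight} gives the lower bound.
\end{proof}

These corollaries describe the power of the one-set update. They do not improve the complexity of dualization itself, for which \cite{FK} already gives $N^{o(\log N)}$ by other means. Theorem \ref{tight} shows that no schedule for the canonical direct basis can match that bound.

One case remains open. We do not know whether the dependence on $g$ can be removed from Theorem \ref{upper}, that is, whether every closure system has a schedule of quasi-polynomial cost for the canonical direct basis on its own base set.

\begin{thebibliography}{99}

\bibitem{AGT} K.~Adaricheva, V.~Gorbunov and V.~Tumanov, \emph{Join-semidistributive lattices and convex geometries}, Adv. Math. \textbf{173} (2003), 1--49.

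\bibitem{ANR} K.~Adaricheva, J.B.~Nation and R.~Rand, \emph{Ordered direct implicational basis of a finite closure system}, Discrete Appl. Math. \textbf{161} (2013), 707--723.

\bibitem{AN18} K.~Adaricheva and T.~Ninesling, \emph{Direct and binary direct bases for one-set updates of a closure system}, arXiv:1810.08684.

\bibitem{ANV} K.~Adaricheva, L.~Nourine and S.~Vilmin, \emph{Computing the $D$-base and $D$-relation in finite closure systems}, arXiv:2404.07037.

\bibitem{ASST} K.~Adaricheva, R.~Sloan, B.~Sz\"or\'enyi and G.~Tur\'an, \emph{Horn belief contraction: remainders, envelopes and complexity}, Proceedings of KR 2012.

\bibitem{Bab} M.~Babin, \emph{Completeness of canonical closure representations is coNP-complete}, arXiv:2607.18534.

\bibitem{BP} P.~Beame and T.~Pitassi, \emph{Simplified and improved resolution lower bounds}, Proceedings of FOCS 1996, 274--282.

\bibitem{BM10} K.~Bertet and B.~Monjardet, \emph{The multiple facets of the canonical direct unit implicational basis}, Theoret. Comput. Sci. \textbf{411} (2010), 2155--2166.

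\bibitem{BEM} E.~Boros, K.~Elbassioni and K.~Makino, \emph{Left-to-right multiplication for monotone Boolean dualization}, SIAM J. Comput. \textbf{39} (2010), 3424--3439.

\bibitem{BMa} E.~Boros and K.~Makino, \emph{A fast and simple parallel algorithm for the monotone duality problem}, Proceedings of ICALP 2009, LNCS 5555.

\bibitem{E06} K.~Elbassioni, \emph{On the complexity of the multiplication method for monotone CNF/DNF dualization}, Proceedings of ESA 2006, LNCS 4168.

\bibitem{E26} K.~Elbassioni, \emph{Unconditional lower bounds for the Fredman--Khachiyan (and other) algorithms for monotone Boolean duality testing}, arXiv:2610.34474.

\bibitem{FK} M.~Fredman and L.~Khachiyan, \emph{On the complexity of dualization of monotone disjunctive normal forms}, J. Algorithms \textbf{21} (1996), 618--628.

\bibitem{FJN} R.~Freese, J.~Je\v{z}ek and J.B.~Nation, \emph{Free Lattices}, Amer. Math. Soc., 1995.

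\bibitem{Hak} A.~Haken, \emph{The intractability of resolution}, Theoret. Comput. Sci. \textbf{39} (1985), 297--308.

\bibitem{KSS} D.~Kavvadias, M.~Sideri and E.~Stavropoulos, \emph{Generating all maximal models of a Boolean expression}, Inform. Process. Lett. \textbf{74} (2000), 157--162.

\bibitem{MR} H.~Mannila and K.-J.~R\"aih\"a, \emph{The Design of Relational Databases}, Addison-Wesley, 1992.

\bibitem{Tak} K.~Takata, \emph{A worst-case analysis of the sequential method to list the minimal hitting sets of a hypergraph}, SIAM J. Discrete Math. \textbf{21} (2007), 936--946.

\bibitem{W95} M.~Wild, \emph{Computations with finite closure systems and implications}, Proceedings of COCOON 1995, LNCS 959, 111--120.

\end{thebibliography}

\end{document}
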